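\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mc}{mc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\SL}{\mathrm{SL}}

\begin{document}
\title{Matching Bounds on the Loss of Approximate Projections onto the Tangent Cone to the Variety of Third-Order Tensors of Bounded Tensor-Train Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The loss of approximate projections onto TT tangent cones}
\institute{}
\maketitle

\begin{abstract}
An approximate projection satisfying an angle condition with constant $\omega$ has loss $1-\omega^2$. For the tangent cone to the variety of third-order tensors of bounded tensor-train rank, the smallest loss achievable in polynomial time is determined up to an absolute constant factor, provided that $\mathrm{P}\ne\mathrm{NP}$ and that the ranks are polynomially far from six boundary cases. Two truncated SVDs are shown to satisfy an angle condition that refines the one of Vermeylen, Olikier, and Van Barel (2023), does not deteriorate as the outer dimensions grow, and is exact in the boundary cases. Reducing this loss by more than a constant factor is proven to be NP-hard, even for tensors with two slices. As a consequence, best tensor-train approximation has no polynomial-time approximation scheme for $n\times2\times n$ tensors, nor for $2\times\dots\times2$ tensors given entrywise.
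\end{abstract}

\section{Introduction}
First-order methods on a low-rank variety obtain their search directions by projecting the negative gradient, exactly or approximately, onto a tangent cone \cite{SU}. We consider the variety
\begin{equation}
\label{eq:variety}
\M := \{X \in \R^{n_1\times n_2\times n_3} \mid \rank X^{\mathrm L}\le k_1,\ \rank X^{\mathrm R}\le k_2\},
\end{equation}
where $X^{\mathrm L}\in\R^{n_1\times n_2n_3}$ and $X^{\mathrm R}\in\R^{n_1n_2\times n_3}$ are the unfoldings of $X$. Their ranks $(r_1,r_2)$ form the tensor-train (TT) rank of $X$ \cite{Ose}. After lowering $k_1$ or $k_2$ without changing $\M$, we may assume that $k_1\le\min\{n_1,n_2k_2\}$ and $k_2\le\min\{n_3,n_2k_1\}$.

Fix $X\in\M$, and let $\hat Y$ denote a point of the tangent cone $T_X\M$ nearest to a tensor $Y$. An \emph{approximate projection} maps every $Y$ to some $\tilde Y\in T_X\M$, nonzero if $\hat Y$ is nonzero, that satisfies the \emph{angle condition}
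\begin{equation}
\label{eq:angle}
\langle Y,\tilde Y\rangle\ge\omega\|\hat Y\|\|\tilde Y\|.
\end{equation}
We call $1-\omega^2$ its \emph{loss}. Improving on Kutschan \cite{Kut19}, Vermeylen, Olikier, and Van Barel \cite{VOV} used SVDs to obtain
\begin{equation}
\label{eq:old}
\omega^2=\max\left\{\frac{k_1-r_1}{n_1-r_1},\frac{k_2-r_2}{n_3-r_2}\right\},
\end{equation}
and observed that a formula for $\hat Y$ is lacking. Related angle conditions are known for TT rounding \cite{VV} and for Tucker varieties \cite{GPY}.

The number $n_2$ of slices does not appear in \eqref{eq:old}. Yet $n_2=2$ in quantized tensor trains and in spin chains, and a tensor with two slices is a matrix pencil, for which several hard tensor problems become easy. For example, its tensor rank can be read from the Kronecker form \cite{Jaja}, and its best rank-one approximation is a search over one angle. We therefore ask how the achievable loss depends on $n_2$ and on the other parameters, and in particular whether the projection is tractable for two slices.

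The answer involves six nonnegative integers,
\begin{equation}
\label{eq:six}
\begin{aligned}
s_1&:=k_1-r_1, &\quad e_1&:=n_1-k_1, &\quad f_1&:=n_2k_2-k_1,\\
s_2&:=k_2-r_2, & e_2&:=n_3-k_2, & f_2&:=n_2k_1-k_2.
\end{aligned}
\end{equation}
Let $d_1:=\min\{e_1,f_1,n_2s_2,n_2e_2\}$ and $d_2:=\min\{e_2,f_2,n_2s_1,n_2e_1\}$. With the convention $0/0:=1$, define $\omega_*\in(0,1]$ by
\begin{equation}
\label{eq:new}
\omega_*^2:=\max\left\{\frac{s_1}{s_1+d_1},\frac{s_2}{s_2+d_2}\right\}.
\end{equation}
Two truncated SVDs ensure \eqref{eq:angle} with $\omega=\omega_*$ (Theorem~\ref{thm:upper}). The value \eqref{eq:new} is at least \eqref{eq:old} and at least $1/(n_2+1)$. It equals $1$ exactly when
\begin{equation}
\label{eq:mu}
\mu:=\min\{s_1,s_2,e_1,e_2,f_1/n_2,f_2/n_2\}
\end{equation}
vanishes. Our main result is a converse (Theorem~\ref{thm:lower}): there is an absolute constant $c>0$ such that, whenever $\mu$ is polynomially large, it is NP-hard to ensure
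\begin{equation}
\label{eq:hard}
1-\omega^2\le c\,(1-\omega_*^2).
\end{equation}
This holds at any prescribed points $X$ and for every $n_2\ge2$, fixed or growing.

The lower bounds known to us concern $X=0$, where $T_X\M=\M$, and use an unbounded number of slices. For rank one, the problem is NP-hard \cite{HL}, and hardness of approximation follows from stronger complexity assumptions \cite{HM,MWZ}. For larger ranks, hardness of densest subgraph problems \cite{DkS} can be transferred by using one slice per edge. NP-hardness is also known for general quadratic functions on Grassmannians \cite{LLY} and for energy minimization over several cores of a matrix product state \cite{Eis}. To our knowledge, even the hardness of the exact projection is new when $n_2$ is bounded.

Section~\ref{sec:prelim} collects the tools. The angle condition \eqref{eq:new} is proven in Section~\ref{sec:upper}. Hard instances with two slices are built in Section~\ref{sec:two}, and Section~\ref{sec:lower} embeds them into an arbitrary tangent cone.

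\section{Preliminaries}
\label{sec:prelim}
This section contains an inequality for projectors (Section~\ref{sub:proj}), coordinates adapted to the tangent cone (Section~\ref{sub:cone}), and the two published results on which the reduction rests (Section~\ref{sub:tools}). The Frobenius, spectral, and nuclear norms are written $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_*$.

\subsection{Orthogonal Projectors}
\label{sub:proj}
Let $\Gr(s,m)$ be the set of $m\times m$ orthogonal projectors of rank $s$, and write $P^\perp:=I-P$. We use Ky Fan's maximum principle in the following form.

\begin{lemma}
\label{lem:fan}
Let $M\succeq0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, let $1\le s\le m$, and let $\hat P\in\Gr(s,m)$ project onto the span of $s$ dominant eigenvectors. If $0\preceq P\preceq I$ and $\tr P\le s+t$ with $t\ge0$, then
\[
\langle M,P\rangle\le\langle M,\hat P\rangle+t\lambda_s\le\frac{s+t}{s}\langle M,\hat P\rangle .
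\]
\end{lemma}

\begin{proof}
We have $\langle M,P\rangle=\langle M-\lambda_sI,P\rangle+\lambda_s\tr P\le\sum_{i\le s}(\lambda_i-\lambda_s)+(s+t)\lambda_s$. Moreover, $s\lambda_s\le\sum_{i\le s}\lambda_i=\langle M,\hat P\rangle$.
\qed
\end{proof}

\subsection{The Tangent Cone}
\label{sub:cone}
Let $\mathcal U$ be the column space of $X^{\mathrm L}$ and $\mathcal V$ the row space of $X^{\mathrm R}$. Let $\mathcal A$ be the orthogonal complement of the row space of $X^{\mathrm L}$ in $\R^{n_2}\otimes\mathcal V$, and $\mathcal B$ that of the column space of $X^{\mathrm R}$ in $\mathcal U\otimes\R^{n_2}$. Their dimensions $a:=n_2r_2-r_1$ and $b:=n_2r_1-r_2$ satisfy
\begin{equation}
\label{eq:ab}
a+n_2s_2=s_1+f_1,\qquad b+n_2s_1=s_2+f_2 .
\end{equation}
The ambient space is the orthogonal sum of the tangent space at $X$ to the manifold of tensors of TT rank $(r_1,r_2)$ and of the three spaces
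\[
\mathcal U^\perp\otimes\mathcal A,\qquad \mathcal B\otimes\mathcal V^\perp,\qquad \mathcal U^\perp\otimes\R^{n_2}\otimes\mathcal V^\perp .
\]
Choose orthonormal bases of $\mathcal U^\perp$, $\mathcal V^\perp$, $\mathcal A$, and $\mathcal B$. A tensor $Y$ is then described isometrically by its tangent component $Y_0$ and by matrices
\[
A\in\R^{(s_1+e_1)\times a},\quad B\in\R^{b\times(s_2+e_2)},\quad C_1,\dots,C_{n_2}\in\R^{(s_1+e_1)\times(s_2+e_2)} .
\]
In these coordinates, Kutschan's parametrization reads as follows.

\begin{lemma}[{\cite[Theorem 2.6]{Kut18}, \cite[Lemma 2]{VOV}}]
\label{lem:cone}
The cone $T_X\M$ is the union, over $P\in\Gr(s_1,s_1+e_1)$ and $Q\in\Gr(s_2,s_2+e_2)$, of the ranges of the orthogonal projections
\[
Y\mapsto Y_{P,Q}:=(Y_0,\,PA,\,BQ,\,PC_1Q,\dots,PC_{n_2}Q).
\]
\end{lemma}

For projectors $P$ and $Q$ of any ranks, define
\begin{equation}
\label{eq:F}
F(P,Q):=\|PA\|^2+\|BQ\|^2+\sum_{j}\|PC_jQ\|^2 .
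\end{equation}
Enlarging the range of $P$ or $Q$ does not decrease $F$. If $F^*$ is the maximum of $F$ over the pairs in Lemma~\ref{lem:cone}, then
\begin{equation}
\label{eq:norm}
\|\hat Y\|^2=\|Y_0\|^2+F^*=\|Y\|^2-\|Y-\hat Y\|^2 .
\end{equation}
Furthermore, $\langle Y,Z\rangle\le\|\hat Y\|\|Z\|$ for all $Z\in T_X\M$.

\subsection{Maximum Cuts and Expanding Matrices}
\label{sub:tools}
Let $\mc(\Gamma)$ be the size of a maximum cut of a graph $\Gamma$. There is a constant $\eta>0$ such that, for graphs with $n$ vertices and degrees at most three, computing $\mc(\Gamma)$ within $\eta n$ is NP-hard \cite{BK}. Replacing $\Gamma$ with two disjoint copies, we may assume that some maximum cut has two sides of equal size. Below, \emph{graph} means a graph with this property and with degrees at most three.

The group $\SL_3(\mathbb Z)$ has Kazhdan's property (T) \cite[Chap.~1]{BHV}. Thus, given generators $g_1,g_2$, there is $\kappa>0$ such that $\|z\|\le\kappa\max_j\|g_jz-z\|$ for every vector $z$ of every orthogonal representation without nonzero fixed vector. We take for $g_1$ the identity with an additional $1$ in position $(1,2)$, and for $g_2$ a cyclic permutation matrix. Conjugates and commutators of these give all elementary matrices, so they generate the group. The next lemma is an instance of a known construction of quantum expanders and dimension expanders \cite{Har,LZ}.

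\begin{lemma}
\label{lem:exp}
Let $q$ be an odd prime and $m:=q^2+q+1$. Signed permutation matrices $G_1,G_2\in\R^{m\times m}$ with the following property can be computed in time polynomial in $q$. Let $O_j:=G_j\otimes I_n$, let $Z\in\R^{mn\times mn}$, and let $E$ be the mean of the $m$ diagonal $n\times n$ blocks of $Z$. Then,
\begin{equation}
\label{eq:exp}
\|Z-I_m\otimes E\|^2\le\kappa^2\sum_{j=1}^2\|O_jZO_j^\top-Z\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi$ be the quadratic character of $\mathbb F_q$. The group $\SL_3(\mathbb Z)$ acts, through its quotient $\SL_3(\mathbb F_q)$, on the real functions $\phi$ on $\mathbb F_q^3\setminus\{0\}$ such that $\phi(\lambda x)=\chi(\lambda)\phi(x)$ for all $\lambda\ne0$. Choosing one point on each line identifies this space with $\R^m$, and $g_j$ acts as a signed permutation matrix $G_j$.

An $m\times m$ matrix corresponds to a kernel with $Z(\lambda x,y)=Z(x,\lambda y)=\chi(\lambda)Z(x,y)$. It is fixed under conjugation if and only if $Z(gx,gy)=Z(x,y)$ for all $g$. The group $\SL_3(\mathbb F_q)$ is transitive on linearly independent pairs $(x,y)$. For such a pair and a nonsquare $\lambda$, a fixed kernel thus satisfies $Z(x,y)=Z(\lambda x,y)=-Z(x,y)$. Since $Z(x,x)$ is constant, the fixed matrices are the multiples of $I_m$.

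Property (T), applied to the traceless matrices, now gives \eqref{eq:exp} for $n=1$. The general case follows by summing over the $n^2$ positions within a block.
\qed
\end{proof}

\section{The Refined Angle Condition}
\label{sec:upper}
We first show that the optimal value is reached once the second rank is increased by $d_2$ (Proposition~\ref{prop:over}), and then deduce Theorem~\ref{thm:upper}. Exchanging the first and third modes if necessary, we assume in this section that $\omega_*^2=s_2/(s_2+d_2)$. Consider the following two steps.
\begin{enumerate}
\item Let $P$ project onto $s_1$ dominant left singular vectors of $[A,C_1,\dots,C_{n_2}]$.
\item Let $Q$ project onto $s_2$ dominant right singular vectors of the vertically stacked matrix $[B;PC_1;\dots;PC_{n_2}]$.
\end{enumerate}
Thus, $P$ maximizes $F(\cdot,I)$ in rank $s_1$, and $Q$ maximizes $F(P,\cdot)$ in rank $s_2$. This is the first iteration of \cite[Algorithm~1]{VOV}, with a different rule for deciding which mode comes first.

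\begin{proposition}
\label{prop:over}
There is a projector $R$ of rank at most $s_2+d_2$ such that $F(P,R)\ge F^*$.
\end{proposition}

\begin{proof}
Let $(P_*,Q_*)$ attain $F^*$. We give one projector for each of the four terms defining $d_2$.

The identity has rank $s_2+e_2$, and $F(P,I)\ge F(P_*,I)\ge F^*$.

The projector $R$ onto the row space of $[B;PC_1;\dots;PC_{n_2}]$ satisfies $F(P,R)=F(P,I)\ge F^*$. By \eqref{eq:ab}, its rank is at most $s_2+f_2$.

Next, let $R$ project onto the sum of the range of $Q_*$ and the row spaces of all $PC_j$. Its rank is at most $s_2+n_2s_1$ and, by the choice of $P$,
\begin{align*}
F(P,R)&=\|PA\|^2+\sum_j\|PC_j\|^2+\|BR\|^2\\
&\ge\|P_*A\|^2+\sum_j\|P_*C_j\|^2+\|BQ_*\|^2\ge F^* .
\end{align*}

Finally, let $R$ project onto the sum of the range of $Q_*$ and the row spaces of all $P_*^\perp C_j$. Its rank is at most $s_2+n_2e_1$. Since $P_*^\perp C_jR^\perp=0$, we have $\|PC_jR^\perp\|\le\|C_jR^\perp\|=\|P_*C_jR^\perp\|$. Hence,
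\begin{align*}
F(P,R)&=F(P,I)-\|BR^\perp\|^2-\sum_j\|PC_jR^\perp\|^2\\
&\ge F(P_*,I)-\|BR^\perp\|^2-\sum_j\|P_*C_jR^\perp\|^2=F(P_*,R),
\end{align*}
which is at least $F^*$.
\qed
\end{proof}

\begin{theorem}
\label{thm:upper}
For every $X\in\M$, the mapping $Y\mapsto\tilde Y:=Y_{P,Q}$ is an approximate projection onto $T_X\M$ with $\omega=\omega_*$.
\end{theorem}

\begin{proof}
Let $M:=B^\top B+\sum_jC_j^\top PC_j\succeq0$, so that $F(P,\cdot)=\|PA\|^2+\langle M,\cdot\rangle$. Let $R$ be as in Proposition~\ref{prop:over}. If $s_2\ge1$, Lemma~\ref{lem:fan} gives $\langle M,Q\rangle\ge\omega_*^2\langle M,R\rangle$. If $s_2=0$, then $d_2=0$ because $\omega_*>0$, so $R=0$ and the same inequality holds. Therefore, $F(P,Q)\ge\omega_*^2F^*$, and \eqref{eq:norm} yields $\|\tilde Y\|\ge\omega_*\|\hat Y\|$. As $\langle Y,\tilde Y\rangle=\|\tilde Y\|^2$, this proves \eqref{eq:angle}.
\qed
\end{proof}

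Two remarks are in order. First, \eqref{eq:old} is obtained from \eqref{eq:new} by replacing $d_i$ with $e_i\ge d_i$. For the index $i$ with the larger $s_i$, we have $d_i\le n_2s_i$, whence $\omega_*^2\ge1/(n_2+1)$. In format $1000\times2\times1000$ with $r_1=r_2=10$ and $k_1=k_2=11$, for instance, \eqref{eq:old} equals $1/990$ and \eqref{eq:new} equals $1/3$.

Second, further iterations of \cite[Algorithm~1]{VOV} do not decrease $F$, so they preserve the bound. The proof also uses only the objective values attained in the two steps. Inexact SVDs therefore lower the bound on $\|\tilde Y\|^2$ by at most the sum of the errors in these two values.

\section{Hard Instances with Two Slices}
\label{sec:two}
For symmetric $D_1,D_2\in\R^{2h\times2h}$, let
\[
\beta(P,Q):=\tr(PD_1QD_1)+\tr(PD_2QD_2),\qquad \beta^*:=\max_{P,Q\in\Gr(h,2h)}\beta(P,Q).
\]
This is $F^*$ for $X=0$, $(k_1,k_2)=(h,h)$, and the tensor with slices $D_1$ and $D_2$. The goal of this section is the following result.

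\begin{proposition}
\label{prop:two}
There is an absolute constant $\gamma>0$ with the following property. Given a graph $\Gamma$ with $n$ vertices and a number $\mu\ge100n^2$, one can compute in time polynomial in $\mu$ an integer $h\in[\mu/4,\mu]$ and rational matrices $0\prec D_1,D_2\preceq I_{2h}$ such that every estimate of $\beta^*$ within $\gamma h$ yields, in polynomial time, an estimate of $\mc(\Gamma)$ within $\eta n$.
\end{proposition}

The difficulty is that a projector can mix different vertices, and only two bounded matrices are available to prevent this. We first use Lemma~\ref{lem:exp} to encode the graph in a matrix with five block rows, in analogy with degree reduction by expanders \cite{PY}. We then obtain the resulting objective as the second-order term of a perturbed pencil. This mechanism is familiar from the derivation of antiferromagnetic couplings in the Hubbard model, which is used for hardness proofs in \cite{SV}.

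\subsection{From a Graph to Five Blocks}
Let $q$ be the largest prime such that $h:=5mn/2\le\mu$, where $m:=q^2+q+1$. Then, $q\ge3$, and $h$ is an integer since $n$ is even. Bertrand's postulate gives $h\ge\mu/4$, and hence $m\ge10n$.

Partition the edges of $\Gamma$ greedily into five matchings, with adjacency matrices $\Pi_1,\dots,\Pi_5$. Let $n'\in[n,2n)$ be a power of two. For $t\le n'$, let $\Sigma_t$ be the diagonal matrix formed by the first $n$ entries of row $t$ of the Sylvester--Hadamard matrix of order $n'$. For every $E\in\R^{n\times n}$, the mean of the matrices $\Sigma_tE\Sigma_t$ is the diagonal part of $E$.

Let $K$ be block diagonal with $m$ blocks of order $n$: each of the $5n'$ products $\Sigma_t\Pi_i$ occurs $\lfloor m/(5n')\rfloor$ times, and the remaining blocks are zero. Then, $\|K\|_2\le1$, and $w:=n'\lfloor m/(5n')\rfloor\ge m/10$. For symmetric $E$, averaging over $t$ gives
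\begin{equation}
\label{eq:K}
\|K\|^2-\langle K,(I_m\otimes E)K(I_m\otimes E)\rangle=2w\sum_{\{u,v\}\text{ edge}}(1-E_{uu}E_{vv}).
\end{equation}
The right-hand side is affine in each $E_{vv}$. It is therefore at most $4w\mc(\Gamma)$ if $\|E\|_2\le1$.

Let $O_1,O_2$ be as in Lemma~\ref{lem:exp}, let $O_3:=I_{mn}$, and let $L$ be a positive integer. Define a symmetric matrix $W\in\R^{2h\times2h}$, with $5\times5$ blocks of order $mn$, by
\[
W_{45}:=K,\qquad W_{4j}:=LI_{mn},\qquad W_{5j}:=LO_j\qquad(j=1,2,3).
\]
The blocks not determined by symmetry are zero. Let $\mathcal S$ be the set of symmetric matrices $S=\diag(S_1,\dots,S_5)$ with $\|S\|_2\le1$, and define
\[
\psi(S):=\tfrac12\big(\|W\|^2-\langle W,SWS\rangle\big)=\sum_{i<j}\big(\|W_{ij}\|^2-\langle W_{ij},S_iW_{ij}S_j\rangle\big).
\]

\begin{lemma}
\label{lem:five}
Let $\psi_0:=12L^2mn+4w\mc(\Gamma)$ and $\rho:=2(3\kappa+1)^2mn/L^2$. Then, $\psi(S)\le\psi_0+\rho$ for all $S\in\mathcal S$. Moreover, $\psi(S)=\psi_0$ for some $S\in\mathcal S$ with $S^2=I$ and $\tr S=0$.
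\end{lemma}

\begin{proof}
Let $x\in\{\pm1\}^n$ describe a maximum cut with equal sides. The choice $S_4=S_5=I_m\otimes\diag(x)$ and $S_1=S_2=S_3=-S_4$ proves the second claim.

Now, let $S\in\mathcal S$ and
\[
\sigma^2:=\sum_{j=1}^3\big(\|S_4+S_j\|^2+\|S_5+O_jS_jO_j^\top\|^2\big).
\]
If $O$ is orthogonal, then, since $\|S_i\|^2,\|S_j\|^2\le mn$,
\[
\|O\|^2-\langle O,S_iOS_j\rangle=mn-\langle S_i,OS_jO^\top\rangle\le2mn-\tfrac12\|S_i+OS_jO^\top\|^2 .
\]
Thus, the six terms of $\psi(S)$ that involve $L$ sum to at most $12L^2mn-L^2\sigma^2/2$.

By the triangle and Cauchy--Schwarz inequalities, $\|S_5-S_4\|\le2\sigma$ and $\|O_jS_4O_j^\top-S_4\|\le2\sigma$ for $j=1,2$. Lemma~\ref{lem:exp} then provides a symmetric $E$ with $\|E\|_2\le1$ such that
\[
\|S_4-I_m\otimes E\|\le3\kappa\sigma,\qquad\|S_5-I_m\otimes E\|\le(3\kappa+2)\sigma .
\]
Since $\|K\|_2\le1$ and $\|K\|\le\sqrt{mn}$, the remaining term $\|K\|^2-\langle K,S_4KS_5\rangle$ differs from \eqref{eq:K} by at most $(6\kappa+2)\sqrt{mn}\,\sigma$. Altogether,
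\[
\psi(S)\le\psi_0+(6\kappa+2)\sqrt{mn}\,\sigma-L^2\sigma^2/2,
\]
and the maximum of the right-hand side over $\sigma$ is $\psi_0+\rho$.
\qed
\end{proof}

\subsection{From Five Blocks to Two Slices}
For a matrix $N$ with $5\times5$ blocks, let $N^\sharp$ have the blocks $|i-j|N_{ij}$. The map $N\mapsto N^\sharp$ is self-adjoint and commutes with $N\mapsto SNS$ for $S\in\mathcal S$. For $\delta>0$, define
\[
g(P):=2\delta\langle W,P^\sharp\rangle-\|P^\sharp\|^2,\qquad g^*:=\max_{P\in\Gr(h,2h)}g(P).
\]
The norms $\|W\|_2$ and $\|W^\sharp\|_2$ are bounded in terms of $L$. In this subsection, $\delta$ is small enough in terms of $L$, and the constants in $O(\cdot)$ depend on $L$ only.

\begin{lemma}
\label{lem:second}
It holds that $\psi_0-O(\delta h)\le g^*/\delta^2\le\psi_0+\rho+O(\delta h)$.
\end{lemma}

\begin{proof}
For $S\in\mathcal S$, let $W_S:=\frac12(W-SWS)$. Then, $\langle W,W_S\rangle=\psi(S)$. Since $\|SWS\|\le\|W\|$, we also have $\|W_S\|^2\le\psi(S)$, with equality if $S^2=I$.

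For the upper bound, let $P$ be a projector and write $2P-I=S+2N$, where $S\in\mathcal S$ is the block-diagonal part. Then, $\|N\|_2\le1$, $P^\sharp=N^\sharp$, and $\|N\|\le\|N^\sharp\|$. Let $V\succeq0$ be the block-diagonal part of $N^2$. Separating diagonal and off-diagonal blocks in $(S+2N)^2=I$ gives
\[
I-S^2=4V,\qquad SN+NS=-2(N^2-V).
\]
Consequently,
\[
N+SNS=N(I-S^2)+(NS+SN)S=4NV-2(N^2-V)S .
\]
As $\|V\|_*=\|N^2\|_*=\|N\|^2$, we get $\|N+SNS\|_*\le8\|N\|^2$. Hence,
\begin{align*}
\langle W,N^\sharp\rangle&=\langle W_S,N^\sharp\rangle+\tfrac12\langle W^\sharp,N+SNS\rangle\\
&\le\|W_S\|\|N^\sharp\|+4\|W^\sharp\|_2\|N^\sharp\|^2 .
\end{align*}
It follows that
\[
g(P)\le2\delta\|W_S\|\|N^\sharp\|-(1-8\delta\|W^\sharp\|_2)\|N^\sharp\|^2\le\frac{\delta^2\psi(S)}{1-8\delta\|W^\sharp\|_2}.
\]
Lemma~\ref{lem:five} and $\psi(S)=O(h)$ give the upper bound.

For the lower bound, let $S$ be the traceless involution of Lemma~\ref{lem:five}. Let $N$ be the symmetric matrix with zero diagonal blocks such that $N^\sharp=W_S$. From $SW_SS=-W_S$, we get $SN=-NS$, and thus $(S+2\delta N)^2=I+4\delta^2N^2$. Therefore,
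\[
J:=(S+2\delta N)(I+4\delta^2N^2)^{-1/2}
\]
is a symmetric involution. Its trace is an integer that depends continuously on $\delta$, so it is zero, and $P:=\frac12(I+J)\in\Gr(h,2h)$. Since $\|J-S-2\delta N\|_2=O(\delta^2)$, we have $\|P^\sharp-\delta W_S\|=O(\delta^2\sqrt h)$. Thus,
\[
g(P)=2\delta^2\langle W,W_S\rangle-\delta^2\|W_S\|^2+O(\delta^3h)=\delta^2\psi_0+O(\delta^3h),
\]
as required.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:two}]
Let $\Lambda:=\diag(1,2,3,4,5)\otimes I_{mn}$ and
\begin{equation}
\label{eq:D}
D_1:=\tfrac12\delta^2\Lambda,\qquad D_2:=\tfrac12I+\tfrac14\delta^4(\delta W^\sharp-\Lambda^2).
\end{equation}
For small $\delta$, we have $0\prec D_1,D_2\preceq I$. The form
\[
\beta(P,Q)=\sum_j\langle D_j^{1/2}PD_j^{1/2},D_j^{1/2}QD_j^{1/2}\rangle
\]
is then an inner product, so $\beta^*$ is attained with $P=Q$ by the Cauchy--Schwarz inequality. For $P\in\Gr(h,2h)$, we have $\|P^\sharp\|^2=\|\Lambda P-P\Lambda\|^2=2\langle\Lambda^2,P\rangle-2\|P\Lambda P\|^2$. Hence,
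\begin{align*}
4\|PD_1P\|^2&=\delta^4\big(\langle\Lambda^2,P\rangle-\tfrac12\|P^\sharp\|^2\big),\\
4\|PD_2P\|^2&=h+\delta^4\big(\delta\langle W,P^\sharp\rangle-\langle\Lambda^2,P\rangle\big)+O(\delta^8h).
\end{align*}
Adding and maximizing gives $4\beta^*=h+\frac12\delta^4g^*+O(\delta^8h)$. By Lemma~\ref{lem:second},
\begin{equation}
\label{eq:decode}
\big|2\delta^{-6}(4\beta^*-h)-12L^2mn-4w\mc(\Gamma)\big|\le\rho+O(\delta h).
\end{equation}
Fix $L$ and then a rational $\delta$, both independent of $\Gamma$ and $\mu$, such that the right-hand side is at most $\eta mn/5$. Let $\gamma:=\eta\delta^6/100$. Replacing $\beta^*$ in \eqref{eq:decode} with an estimate within $\gamma h$ adds an error of at most $8\delta^{-6}\gamma h=\eta mn/5$. Since $4w\ge2m/5$, solving for $\mc(\Gamma)$ gives an estimate within $\eta n$.
\qed
\end{proof}

\section{The Matching Lower Bound}
\label{sec:lower}
We now place the instance of Section~\ref{sec:two} in a given tangent cone (Proposition~\ref{prop:embed}) and deduce Theorem~\ref{thm:lower}. The ranks that the instance does not need are absorbed by a heavier block. This block must be light enough for the instance to carry a fraction of the objective of order $1-\omega_*^2$.

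\begin{proposition}
\label{prop:embed}
Let $\mu$ be as in \eqref{eq:mu}, let $s_1\le s_2$, and let $h\in[1,\mu]$ be an integer. Then,
\begin{equation}
\label{eq:ell}
\ell:=\left\lfloor\min\left\{\frac{n_2}{2},\frac{s_2}{s_1},\frac{e_2}{\mu}\right\}\right\rfloor
\quad\text{satisfies}\quad \ell\ge1,\quad (1-\omega_*^2)s_2\le4\ell\mu .
\end{equation}
Moreover, for all $0\prec D_1,D_2\preceq I_{2h}$, there is an explicit tensor $Y$ such that
\begin{equation}
\label{eq:embed}
\|\hat Y\|^2=16(s_2-\ell h)+\ell\beta^*\le16s_2,\qquad\|Y-\hat Y\|^2\le4\ell h .
\end{equation}
\end{proposition}

\begin{proof}
Since $f_1$ and $f_2$ are positive, $n_2\ge2$, and thus $\ell\ge1$. Let $\Delta:=1-\omega_*^2=\min_id_i/(s_i+d_i)$. By \eqref{eq:ab}, $f_1\ge(n_2-1)s_2$ and $n_2s_1\le s_2+f_2$. Therefore,
\[
\frac{e_1}{s_1}\ge\Delta,\qquad\frac{e_2}{s_1}\ge\frac{e_2}{s_2}\ge\Delta,\qquad\frac{f_1}{n_2s_1}\ge\frac12,\qquad\frac{f_2}{n_2s_1}\ge\frac{f_2}{s_2+f_2}\ge\Delta,
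\]
so $\mu/s_1\ge\Delta/2$. Also, $n_2\mu\ge\min\{d_2,s_2\}\ge\Delta s_2$. As $\lfloor t\rfloor\ge t/2$ for $t\ge1$, we obtain
\[
\frac{\ell\mu}{s_2}\ge\frac12\min\left\{\frac{n_2\mu}{2s_2},\frac{\mu}{s_1},\frac{e_2}{s_2}\right\}\ge\frac\Delta4,
\]
which proves \eqref{eq:ell}.

To construct $Y$, let $t_1:=s_1-h$ and $t_2:=s_2-\ell h$. Then, $0\le\ell t_1\le t_2$ and, by \eqref{eq:ab}, $n_2t_1+b=s_2+f_2-n_2h\ge t_2$. We can thus define $C_j'\in\R^{t_1\times t_2}$ and $B'\in\R^{b\times t_2}$ by
\[
[C_1';\dots;C_{n_2}';B']:=[I_{t_2};0].
\]
The first $\ell$ matrices $C_j'$ have orthonormal rows, so
\begin{equation}
\label{eq:heavy}
\sum_jC_j'C_j'^\top\succeq\ell I_{t_1},\qquad B'^\top B'+\sum_jC_j'^\top C_j'=I_{t_2}.
\end{equation}
Let $C_1'',\dots,C_{2\ell}''\in\R^{2h\times2\ell h}$ be the matrices $[0,\dots,0,D_i,0,\dots,0]$, where $i\in\{1,2\}$ and $D_i$ occupies one of the $\ell$ block positions. Let $C_j'':=0$ for $2\ell<j\le n_2$. The coordinates of $Y$ are
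\[
Y_0:=0,\qquad A:=0,\qquad B:=[4B',0,0],\qquad C_j:=\diag(4C_j',C_j'',0).
\]
The blocks fit because $t_1+2h\le s_1+e_1$ and $t_2+2\ell h\le s_2+e_2$. If $(P_*,Q_*)$ attains $\beta^*$, then the projectors $\diag(I,P_*,0)$ and $\diag(I,I_\ell\otimes Q_*,0)$ show that $F^*\ge16t_2+\ell\beta^*$.

Conversely, let $P$ and $Q$ be projectors of ranks $s_1$ and $s_2$, partitioned according to these blocks. Let $\bar Q$ be the mean of the $\ell$ diagonal $2h\times2h$ blocks of $Q_{22}$. Expanding \eqref{eq:F} gives
\begin{equation}
\label{eq:expand}
F(P,Q)=16F'+8\sum_j\langle P_{12}C_j'',C_j'Q_{12}\rangle+\ell\beta(P_{22},\bar Q),
\end{equation}
where $F':=\tr(B'Q_{11}B'^\top)+\sum_j\tr(P_{11}C_j'Q_{11}C_j'^\top)$. We bound the three terms using
\[
\xi:=t_1-\tr P_{11},\qquad\zeta:=t_2-\tr Q_{11},\qquad\tau:=\max\{\ell\xi,\zeta\}\ge0 .
\]

For the first term, replacing $P_{11}$ or $Q_{11}$ with the identity does not decrease $F'$. By \eqref{eq:heavy}, this gives $F'\le t_2-\zeta$ and $F'\le t_2-\ell\xi$, that is, $F'\le t_2-\tau$.

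For the second term, $\|P_{12}\|^2\le\tr(P_{11}-P_{11}^2)\le\xi$, and likewise $\|Q_{12}\|^2\le\zeta$. Hence, $\sum_j\|P_{12}C_j''\|^2\le2\ell\xi$ and $\sum_j\|C_j'Q_{12}\|^2\le\zeta$. By the Cauchy--Schwarz inequality, the sum in \eqref{eq:expand} is at most $\sqrt2\,\tau$.

For the third term, $P_{22}$ and $\bar Q$ lie between $0$ and $I$, with $\tr P_{22}\le h+\xi$ and $\tr\bar Q\le h+\zeta/\ell$. Moreover, $0\preceq\sum_iD_iZD_i\preceq2I$ whenever $0\preceq Z\preceq I$. Applying Lemma~\ref{lem:fan} to each argument of $\beta$ in turn gives
\[
\ell\beta(P_{22},\bar Q)\le\ell\beta^*+2\ell\xi+2\zeta\le\ell\beta^*+4\tau .
\]

Since $-16+8\sqrt2+4<0$, we conclude that $F^*=16t_2+\ell\beta^*$. Finally, $0\le\beta^*\le2h$ and $\|Y\|^2=16t_2+\ell(\|D_1\|^2+\|D_2\|^2)\le16t_2+4\ell h$. Thus, \eqref{eq:embed} follows from \eqref{eq:norm}.
\qed
\end{proof}

A sequence $(\M_\nu,X_\nu)_{\nu\ge1}$ of varieties \eqref{eq:variety} and rational points $X_\nu\in\M_\nu$ is called \emph{admissible} if its $\nu$th term satisfies $\mu\ge\nu$ and can be written down, with all entries of $X_\nu$, in time polynomial in $\nu$.

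\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for every admissible sequence. Unless $\mathrm P=\mathrm{NP}$, neither of the following tasks can be performed in polynomial time, given $\nu$ and a rational tensor $Y$:
\begin{enumerate}
\item evaluating an approximate projection onto $T_{X_\nu}\M_\nu$ whose loss satisfies \eqref{eq:hard};
\item finding $\tilde Y\in T_{X_\nu}\M_\nu$ such that $\|Y-\tilde Y\|^2\le(1+c)\|Y-\hat Y\|^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $c:=\gamma/512$. Given a graph $\Gamma$ with $n$ vertices, take the term $\nu:=100n^2$. Its value of $\mu$ is at least $100n^2$ and is polynomially bounded in $n$. By symmetry, assume that $s_1\le s_2$. Construct $h$, $D_1$, and $D_2$ by Proposition~\ref{prop:two}, and then $Y$ by Proposition~\ref{prop:embed}.

In the first task, the number $\langle Y,\tilde Y\rangle^2/\|\tilde Y\|^2$ lies in $[\omega^2\|\hat Y\|^2,\|\hat Y\|^2]$. By \eqref{eq:hard}, \eqref{eq:ell}, \eqref{eq:embed}, and $\mu\le4h$, it differs from $\|\hat Y\|^2$ by at most
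\[
16c(1-\omega_*^2)s_2\le64c\ell\mu\le256c\ell h=\gamma\ell h/2 .
\]
In the second task, $\|Y\|^2-\|Y-\tilde Y\|^2$ differs from $\|\hat Y\|^2$ by at most $4c\ell h$. In both cases, \eqref{eq:embed} yields $\beta^*$ within $\gamma h/2$.

The entries of $Y$ may be irrational because of the bases chosen in Section~\ref{sub:cone}. However, rational orthogonal bases of the four subspaces can be computed in polynomial time, and only their normalization requires square roots. Hence, $Y$ can be approximated to polynomially many bits. Since $Y\mapsto\|\hat Y\|$ and $Y\mapsto\|Y-\hat Y\|$ are $1$-Lipschitz, performing the task on such an approximation still yields $\beta^*$ within $\gamma h$. By Proposition~\ref{prop:two}, this gives $\mc(\Gamma)$ within $\eta n$, which is NP-hard.
\qed
\end{proof}

\begin{corollary}
\label{cor:qtt}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates every $Y\in\mathbb Q^{2k\times2\times2k}$ by a tensor of TT rank at most $(k,k)$ with a squared error at most $1+c$ times the smallest one. The same holds for tensors of format $2\times\dots\times2$, given by all their entries, with a common bound $k$ on all TT ranks.
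\end{corollary}

\begin{proof}
Let $k=2^j$ be the smallest power of two with $k\ge2\nu$, and let $X_\nu:=0$. Then, $T_{X_\nu}\M_\nu=\M_\nu$ and $\mu=k/2\ge\nu$, so Theorem~\ref{thm:lower} applies. For the second claim, reshape $Y$ into a tensor of order $2j+3$ with all mode sizes equal to two. Every TT unfolding other than the two middle ones has at most $k$ rows or at most $k$ columns. The two approximation problems therefore coincide.
\qed
\end{proof}

We close with three remarks. First, Theorems~\ref{thm:upper} and~\ref{thm:lower} give a dichotomy. Fix $n_2$, multiply $n_1,n_3,r_1,r_2,k_1,k_2$ by $n_2\nu$, and take, e.g., a block-diagonal sum of copies of a rational $X$ as the base point. If one of the integers \eqref{eq:six} is zero, then two SVDs compute the exact projection for all $\nu$. Otherwise, the sequence is admissible and $\omega_*<1$ does not depend on $\nu$, so some fixed $\omega<1$ is NP-hard to achieve.

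Second, the hard pencils \eqref{eq:D} have a simple structure. Both slices are positive definite, with entries in a fixed finite set. One is diagonal with five distinct eigenvalues, and the other has at most five nonzero entries per row.

Third, the lower bound has a limited scope. The constant $c$ is very small and has not been optimized. What is determined up to a constant factor is the loss $1-\omega^2$, so, when $\omega_*$ is small, Theorem~\ref{thm:lower} only keeps $\omega$ away from $1$. Nothing is claimed when $\mu$ is positive but bounded, and some growth condition is necessary. Indeed, for $X=0$, $n_2=2$, and $(k_1,k_2)=(1,1)$, we have $\|\hat Y\|=\max_\theta\|C_1\cos\theta+C_2\sin\theta\|_2$, and a grid search over $\theta$ achieves every fixed $\omega<1$.

\begin{thebibliography}{99}

\bibitem{BHV}
Bekka, B., de la Harpe, P., Valette, A.: Kazhdan's Property (T). Cambridge University Press (2008)

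\bibitem{BK}
Berman, P., Karpinski, M.: On some tighter inapproximability results. In: ICALP 1999. LNCS, vol.~1644, pp.~200--209. Springer (1999)

\bibitem{DkS}
Constant-factor hardness for densest $k$-subgraph from a weighted cut gap. Preprint, arXiv:2612.14509 (2026)

\bibitem{Eis}
Eisert, J.: Computational difficulty of global variations in the density matrix renormalization group. Phys. Rev. Lett. \textbf{97}, 260501 (2006)

\bibitem{GPY}
Gao, B., Peng, R., Yuan, Y.: Low-rank optimization on Tucker tensor varieties. arXiv:2311.18324 (2023)

\bibitem{Har}
Harrow, A.W.: Quantum expanders from any classical Cayley graph expander. Quantum Inf. Comput. \textbf{8}, 715--721 (2008)

\bibitem{HM}
Harrow, A.W., Montanaro, A.: Testing product states, quantum Merlin--Arthur games and tensor optimization. J. ACM \textbf{60}(1) (2013)

\bibitem{HL}
Hillar, C.J., Lim, L.-H.: Most tensor problems are NP-hard. J. ACM \textbf{60}(6) (2013)

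\bibitem{Jaja}
Ja'Ja', J.: Optimal evaluation of pairs of bilinear forms. SIAM J. Comput. \textbf{8}, 443--462 (1979)

\bibitem{Kut18}
Kutschan, B.: Tangent cones to tensor train varieties. Linear Algebra Appl. \textbf{544}, 370--390 (2018)

\bibitem{Kut19}
Kutschan, B.: Convergence of Gradient Methods on Hierarchical Tensor Varieties. Ph.D. thesis, TU Berlin (2019)

\bibitem{LLY}
Lai, Z., Lim, L.-H., Ye, K.: Grassmannian optimization is NP-hard. arXiv:2406.19377 (2024)

\bibitem{LZ}
Lubotzky, A., Zelmanov, E.: Dimension expanders. J. Algebra \textbf{319}, 730--738 (2008)

\bibitem{MWZ}
Mahankali, A.V., Woodruff, D.P., Zhang, Z.: Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. arXiv:2207.07417 (2022)

\bibitem{Ose}
Oseledets, I.V.: Tensor-train decomposition. SIAM J. Sci. Comput. \textbf{33}, 2295--2317 (2011)

\bibitem{PY}
Papadimitriou, C.H., Yannakakis, M.: Optimization, approximation, and complexity classes. J. Comput. Syst. Sci. \textbf{43}, 425--440 (1991)

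\bibitem{SU}
Schneider, R., Uschmajew, A.: Convergence results for projected line-search methods on varieties of low-rank matrices via {\L}ojasiewicz inequality. SIAM J. Optim. \textbf{25}, 622--646 (2015)

\bibitem{SV}
Schuch, N., Verstraete, F.: Computational complexity of interacting electrons and fundamental limitations of density functional theory. Nature Phys. \textbf{5}, 732--735 (2009)

\bibitem{VOV}
Vermeylen, C., Olikier, G., Van Barel, M.: An approximate projection onto the tangent cone to the variety of third-order tensors of bounded tensor-train rank. arXiv:2306.13360 (2023)

\bibitem{VV}
Vermeylen, C., Van Barel, M.: A Riemannian rank-adaptive method for higher-order tensor completion in the tensor-train format. arXiv:2402.12182 (2024)

\end{thebibliography}
\end{document}
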